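# Greatest Lower Bounds to the Reliability of Ordinal and Nonlinear Test Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Coefficient alpha and its refinements bound the reliability of a sum score from one administration, without a measurement model. For grades, pass/fail decisions and other nonlinear scores, the usual single-administration methods rely on a fitted model. We determine how much can be certified for such scores when only local independence is assumed. For ordinal grades we give a bound that is valid for every test length and every latent structure. In regular long tests it overstates the error variance by the universal factor $\pi/\sqrt8\approx1.11$, and in the Rasch and partial credit models no valid bound does better. For binary items we obtain a closed-form bound that is attained exactly at finite test lengths. A further bound applies to arbitrary scores. It is within a factor of about two of the true error variance in normal factor models and in ordinal item response models. In a normal factor model with maximal reliability $\rho$ and no dominant item, its guarantee is $1+\rho$, and this is best possible. The bounds for grades also yield an exact permutation test for comparing two tests of possibly different lengths.

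## 1. Introduction

Reliability is defined through independent repetitions of a test, but usually one administration is all that is available. Guttman (1945) showed that, for a sum score, one administration suffices to bound reliability from below. Coefficient alpha (Cronbach, 1951) is one such bound. The best bound based on the covariance matrix is the greatest lower bound of Bentler (1972) and Jackson and Agunwamba (1977); see Sijtsma (2009) for a discussion. These bounds need no assumption on the dimension of the trait or on the item response functions.

Pauly, Umlauft and Ünlü (2016) developed permutation and bootstrap tests for comparing two coefficients alpha. They left two concerns open. First, a comparison of lower bounds need not reflect a comparison of reliabilities. Second, ordinal data call for more adequate reliability measures. Indeed, what is reported to an examinee is often a grade, a pass/fail decision or a nonlinear ability estimate, and alpha does not bound the reliability of these.

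There is a large literature on such scores. Classification consistency is estimated under binomial, beta-binomial or item response models (Huynh, 1976; Subkoviak, 1976; Livingston & Lewis, 1995; Lee, Hanson & Brennan, 2000), by resampling items (Brennan & Wan, 2004), or by smoothing observed scores (Lathrop & Cheng, 2014). Liu, Pek and Maydeu-Olivares (2024) treat general scores under a specified measurement model. These methods give estimates, without the one-sided guarantee that alpha has. Guttman (1946) gave model-free bounds for qualitative responses, in terms of modal response probabilities. For graded or general nonlinear scores we know of no earlier bound that is valid under local independence alone and is shown to be optimal, or close to the truth.

In this paper we construct such bounds. We consider the largest error variance that is compatible with the whole distribution of the responses, and ask by how much it exceeds the true one. There are two sharp answers: the factor is $\pi/\sqrt8$ for ordinal grades in long Rasch-type tests, and $1+\rho$ for the worst score in a normal factor model with many small items. The first result also links alpha to an ordinal measure. For a median split of a long Rasch-type test with normal abilities and limiting coefficient $\alpha$, the greatest lower bound to Cohen's kappa between test and retest is $1-\sqrt{1-\alpha}$.

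The proofs use the inequalities of Efron and Stein (1981) and Brascamp and Lieb (1976), and the method behind the isoperimetric inequality of Bobkov (1997); see also Bobkov and Götze (1999) and Barthe and Maurey (2000). Optimal bounds on unidentified variances have been studied for linear estimators in randomized experiments (Harshaw, Middleton & Sävje, 2021).

Section 2 describes the model. Section 3 treats ordinal grades and the two-sample problem, and Section 4 treats arbitrary scores. Section 5 gives a numerical illustration and Section 6 concludes. All proofs are in the Mathematical Appendix.

## 2. Statistical Model

Let $X=(X_1,\dots,X_k)$ be the responses of a random examinee, with law $\mu$. Write $X_{-i}$ for the responses without item $i$, and $S=\sum_iX_i$. A *representation* of $\mu$ is a latent variable $\theta$, of any dimension, given which the items are independent. Equivalently, it expresses $\mu$ as a mixture of product measures $P_\theta$. A retest $X'$ is a second, conditionally independent draw from $P_\theta$.

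A *score* is a square-integrable function $f=f(X)$. Its error variance and reliability are

$$
V_\theta(f)=\mathbb E\operatorname{var}(f\mid\theta)=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2,\qquad \operatorname{Rel}_\theta(f)=1-\frac{V_\theta(f)}{\operatorname{var}f}.
$$

For a pass/fail decision, $2V_\theta(f)$ is the probability that the retest reverses it, and $\operatorname{Rel}_\theta(f)$ is Cohen's kappa. For numbered grades it is the quadratically weighted kappa.

One administration identifies $\mu$, but not the representation. For instance, $\theta=X$ is always a representation (Suppes & Zanotti, 1981), and it has no error. We therefore define

$$
\overline V(f)=\sup\{V_{\theta^*}(f):\ \theta^*\text{ is a representation of }\mu\}.
$$

Then $1-\overline V(f)/\operatorname{var}f$ is the *greatest lower bound* to the reliability of $f$. No coefficient that is determined by $\mu$ and valid under local independence can exceed it. For $f=S$ and normal $\mu$ it is the classical greatest lower bound. Below, $\theta$ denotes the true representation. Assumptions on $\theta$ are used only to assess how tight a bound is, never for its validity.

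## 3. Proposed Lower Bounds for Ordinal Grades

In this section the item scores are scaled to lie in $[0,1]$, and $f_c=\mathbb 1\{S\ge c\}$ is the decision with cut score $c$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1 The Borderline Coefficient

Choose a width $w>0$ and any predictors $m_i=m_i(X_{-i})\in[0,1]$. Define

$$
\mathcal B=\{|S-c|\le w+1\},\qquad \hat\sigma^2=\sum_{i=1}^k(X_i-m_i)^2,
$$

$$
\gamma_w=\inf_{M>0}\frac{2\Phi(M)-1}{4(\phi(0)-\phi(M))}\sqrt{1+\frac{M}{3w\phi(M)}} .
$$

Note that $\gamma_w\to\sqrt{\pi/8}$ as $w\to\infty$. The *borderline coefficient* is

$$
U=\mathbb E\,\zeta(X),\qquad \zeta=\mathbb 1_{\mathcal B}\Big(\frac34+\frac{\gamma_w\hat\sigma}{2w}\Big). \tag{1}
$$

**Theorem 1.** *For every $k$, $c$, $w$ and every choice of predictors, $\overline V(f_c)\le U$.*

With the constants $m_i=\mathbb E(X_i\mid\mathcal B)$, Jensen's inequality bounds $\mathbb E(\hat\sigma\mid\mathcal B)$ by $(\sum_i\operatorname{var}(X_i\mid\mathcal B))^{1/2}$. So the proportion of borderline examinees and their item variances already give a valid bound.

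### 3.2 Optimality in Long Tests

Consider a sequence of tests with $k\to\infty$; the items, the cut score and the law of $\theta$ may depend on $k$. Put

$$
p_i=\mathbb E(X_i\mid\theta),\qquad T=\sum_ip_i,\qquad \sigma^2=\operatorname{var}(S\mid\theta),\qquad Z=(T-c)/\sigma,
$$

with $Z=\infty$ if $\sigma=0$. We assume that there are constants $b,C>0$, numbers $a_k\in[k^{-1/2},1]$ and a nonzero locally finite measure $\nu$ on $\mathbb R$ with the following properties.

- **(A1)** $\sigma^2\ge bk$ whenever $|T-c|\le bk$.
- **(A2)** $\mathbb P(T\in J)\le Ca_k$ for all intervals $J\subset[c-bk,c+bk]$ of length at most $\sqrt k$. Also, $a_k^{-1}\mathbb E\psi(Z)\to\int\psi\,d\nu$ for all continuous $\psi$ with compact support.
- **(A3)** $\Delta:=\sum_i\mathbb E(p_i-m_i)^2=o(ka_k)$.

We call the test *regular at $c$* if these hold with $a_k=k^{-1/2}$ and with $\nu$ a multiple of Lebesgue measure.

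This is the usual situation, and it does not require unidimensionality. As a simple example, let $\theta$ be real with a fixed density that is continuous and positive at $\theta_0$. Let $T$ increase in $\theta$ with $T(\theta_0)=c$, and let $T'/k$ and $\sigma^2/k$ converge uniformly near $\theta_0$ to positive continuous functions. Then (A1) and (A2) follow by a change of variables. The appendix shows that (A3) holds, with $\Delta=O(\log k)$, in the common item response models of any fixed dimension.

Optimality is proved for *Rasch-type* models:

- **(A4)** $\theta$ is real and $dP_\theta/dP_0=\exp(\theta S-A(\theta))$ for a product measure $P_0$.

These include the Rasch and partial credit models. They also include their two-parameter versions, if $S$ is the discrimination-weighted sum.

**Theorem 2.** *Assume (A1)–(A3). Choose $w\to\infty$ with $w=o(\sqrt k)$ and $1+\Delta=o(a_kw\sqrt k)$, as is always possible. Then*

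$$
\frac{V_\theta(f_c)}{a_k}\to\int\Phi(z)\Phi(-z)\,d\nu(z),\qquad \frac{U}{a_k}\to\frac14\int e^{-z^2/2}\,d\nu(z).
$$

*If also (A4) holds and $\int ze^{-z^2/2}d\nu(z)=0$, then $\overline V(f_c)/U\to1$.*

The least favourable population has a simple description. It consists of a group of identical examinees whose true score equals the cut score, and of other examinees who respond without error. Its response distribution is exactly $\mu$.

**Corollary 1.** *Let $f=\sum_jv_jf_{c_j}$ be a grading with a fixed number of cut scores, at mutual distances of at least $bk$, and fixed steps $v_j\ne0$. If the test is regular at each $c_j$, then*

$$
\limsup_{k\to\infty}\frac{\overline V(f)}{V_\theta(f)}\le\frac{\pi}{\sqrt8}=1.1107\ldots
$$

*Under (A4) the ratio converges to $\pi/\sqrt8$.*

The constant does not depend on the items, the ability distribution, the cut scores or the labels of the grades. The next corollary treats long tests whose reliability stays below one.

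**Corollary 2.** *Assume (A4), let $c=T(0)$, and suppose that $\sigma_0^2=\operatorname{var}_{P_0}S$ is of order $k$. Let $\theta\sim\mathcal N(0,v/\sigma_0^2)$ with $v>0$ fixed. Then coefficient alpha converges to $\alpha=v/(1+v)$, and*

$$
\operatorname{Rel}_\theta(f_c)\to\frac2\pi\arcsin\alpha,\qquad 1-\frac{\overline V(f_c)}{\operatorname{var}f_c}\to1-\sqrt{1-\alpha}.
$$

### 3.3 Binary Items

The constants in (1) are designed for long tests. For binary items there is a simpler bound that is useful at every length. Let $c\in\{1,\dots,k\}$, and let $Q_p$ be the law of $k$ independent Bernoulli$(p)$ items. Put

$$
\pi_c=\mathbb P(S\in\{c-1,c\}),\qquad R(p)=\frac{Q_p(S\ge c)\,Q_p(S<c)}{Q_p(S\in\{c-1,c\})},\qquad R^*=\sup_{0<p<1}R(p).
$$

**Theorem 3.**

*(a) For all binary items, $\overline V(f_c)\le R^*\pi_c$.*

*(b) If $\mu$ is a mixture of the laws $Q_p$, $0<p<1$, then $\overline V(f_c)\ge R(p_*)\pi_c$, where*

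$$
\frac{p_*}{1-p_*}=\frac{c\,\mathbb P(S=c)}{(k-c+1)\,\mathbb P(S=c-1)}.
$$

*(c) If $k=2c-1$, then $R^*=R(1/2)=2^{k-3}/\binom kc$.*

For a majority decision and a symmetric binomial mixture we have $p_*=1/2$. The bound in (a) is then exactly $\overline V(f_c)$.

### 3.4 Remarks on the Two-Sample Problem

Suppose that two independent samples of sizes $n_1,n_2$ take tests of lengths $k_1,k_2$. Let $U_j=\mathbb E\zeta_j$ be their coefficients (1), with a common $w$ and with predictors chosen independently of the samples. Put $H=3/4+\gamma_w\sqrt{\max(k_1,k_2)}/(2w)$. For each examinee in group $j$, draw a Bernoulli variable with success probability $\zeta_j(X)/H$, a standard device for bounded data (e.g., Schlag, 2008). Apply the permutation test to these variables; this is Fisher's test, randomized on the boundary.

**Proposition 1.** *The test has exact level under the whole hypothesis $U_1=U_2$, for all sample sizes and test lengths. Suppose that both tests are regular, that $k_1,k_2$ are of order $k$, and that $w$ is as in Theorem 2. Then their true error variances satisfy $V_1/V_2\sim U_1/U_2$. The one-sided test has power tending to one if $\liminf V_1/V_2>1$ and $\min(n_1,n_2)\,w/k\to\infty$.*

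Thus the universal constant cancels, and in regular long tests the ratio of the two bounds is asymptotically the ratio of the true reversal rates. The same Bernoulli variables give finite-sample upper confidence limits for $V_j$. The coefficient of Theorem 3 can be used in the same way.

## 4. Other Scores

Now let the items and the score be arbitrary. With $\|\cdot\|$ the norm of $L^2(\mu)$, define

$$
\mathcal E(g)=\sum_{i=1}^k\mathbb E\operatorname{var}(g\mid X_{-i}),\qquad W(f)=\inf_{g\in L^2(\mu)}\Big(\|f-g\|+\mathcal E(g)^{1/2}\Big)^2. \tag{2}
$$

Both depend only on $\mu$. The quantity $\mathcal E(S)$ is the error term of Guttman's $\lambda_6$, with linear regressions replaced by conditional means. The infimum over $g$ is essential, because $\mathcal E(f)$ itself can be useless (Section 5). Any trial function $g$ and any predictors of $g$ from $X_{-i}$ give an upper bound on $W(f)$, and these may be fitted on a separate sample.

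Let $\eta\in[0,\infty]$ be the smallest constant such that

$$
\mathcal E\big(\mathbb E(\tau\mid X)\big)\le\eta\,\mathbb E\operatorname{var}(\tau\mid X)
$$

for all square-integrable $\tau=\tau(\theta)$. The left side is the increase in the mean squared error of predicting $\tau$ when one item is deleted, summed over the items. If that error is inversely proportional to test length, the two sides agree with a constant close to one.

**Theorem 4.** *For every score $f$ we have $\overline V(f)\le W(f)$. If $\eta<\infty$, then also $W(f)\le(1+\eta)V_\theta(f)$.*

Consider the normal factor model $X=\Lambda\theta+\varepsilon$. Here $\theta\sim\mathcal N(0,\mathbf I_d)$ and $\varepsilon\sim\mathcal N(0,\Psi)$ are independent, and $\Psi$ is diagonal and positive definite. Let $\rho$ be the largest reliability of a linear composite. With $\Sigma=\operatorname{cov}X$, let $h=\max_i\{1-\Psi_{ii}(\Sigma^{-1})_{ii}\}$ be the largest item leverage.

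**Theorem 5.** *In every normal factor model,*

$$
1+\rho\ \le\ \sup_f\frac{\overline V(f)}{V_\theta(f)}\ \le\ \sup_f\frac{W(f)}{V_\theta(f)}\ \le\ 1+\frac{\rho}{1-h},
$$

*where the suprema run over all nonconstant scores.*

For parallel items, $\rho$ is coefficient alpha and $h=\rho/k$. So the optimal uniform factor is $1+\rho$ up to $O(1/k)$, and $W$ attains it. The scores that prove the first inequality are artificial, but they show that no model-free bound has a better guarantee for all scores.

For ordinal items we have the following counterpart.

**Theorem 6.** *Let $\theta$ have a smooth, positive, log-concave density on a compact convex body $\Theta\subset\mathbb R^d$. Let the items have finitely many categories. Suppose that their log-likelihoods $\ell_i(x_i,\theta)$ are twice continuously differentiable in $\theta$, with gradients and Hessians bounded by $L$, and that $-\sum_i\nabla^2\ell_i\succeq bk\mathbf I$ everywhere. For each $\epsilon>0$ there is $C=C(\epsilon,\Theta,L,b)$ such that, for all scores with $|f|\le1$,*

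$$
W(f)\le(2+\epsilon)V_\theta(f)+Ce^{-k/C}.
$$

This covers multidimensional graded response and partial credit models with item parameters in a compact set and loadings satisfying $\sum_i\lambda_i\lambda_i'\succeq b'k\mathbf I$ for some $b'>0$.

## 5. Numerical Illustration

Let $k=2c-1$ binary items be independent Bernoulli$(\theta)$ variables, with $\theta$ uniform on $(0,1)$. Then coefficient alpha is $k/(k+2)$, $\operatorname{var}f_c=1/4$ and $\pi_c=2/(k+1)$. A beta integral and Theorem 3 give

$$
4V_\theta(f_c)=\frac{\binom{2c}{c}^2}{\binom{4c}{2c}},\qquad 4\overline V(f_c)=\frac{4^c}{2c\binom{2c}{c}}.
$$

| $k$ | alpha | true kappa | greatest lower bound | $\overline V/V_\theta$ |
|---|---|---|---|---|
| 5 | .714 | .567 | .467 | 1.232 |
| 11 | .846 | .684 | .631 | 1.170 |
| 21 | .913 | .763 | .730 | 1.143 |
| 51 | .962 | .845 | .825 | 1.124 |
| 101 | .981 | .889 | .876 | 1.118 |

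Alpha exceeds the reliability of the decision in every row. The direct Efron–Stein bound is $\mathcal E(f_c)=1/4$ for every $k$, which certifies only reliability zero. The greatest lower bound is close to the truth already for 21 items.

## 6. Conclusion

One administration and local independence suffice to certify the reliability of ordinal and nonlinear scores. In the models considered, the cost of using no measurement model is at most about 11% of the error variance for grades in long tests. For any other score it is at most a factor of about two. Neither constant can be improved in general.

Some questions remain. When the sum score is not sufficient, Corollary 1 places the asymptotic ratio between $1$ and $\pi/\sqrt8$ but does not determine it. The constants in Theorem 1 are too large for short polytomous tests, where (2) is the natural alternative. We have also not studied how efficiently $W(f)$ can be estimated.

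## Mathematical Appendix

The letter $C$ denotes constants that may change from line to line. We repeatedly use the following *completion* principle. If $\Pi$ is a measure on product probability measures with $\int P\,d\Pi\le\mu$, then

$$
\overline V(f)\ge\int\operatorname{var}_Pf\,d\Pi. \tag{3}
$$

Indeed, the remainder $\mu-\int P\,d\Pi$ is a mixture of point masses, and these are product measures.

### The Borderline Coefficient

*Proof of Theorem 1.* It suffices to prove $\operatorname{var}_Pf_c\le\mathbb E_P\zeta$ for each product measure $P$. All expectations in this proof refer to $P$.

Fix $M>0$ and put

$$
D=[\Phi(-M),\Phi(M)],\qquad \delta=\frac1{2w},\qquad K=1+\frac{2M\delta}{3\phi(M)}.
$$

The function $I=\phi\circ\Phi^{-1}$ is concave, with $I'=-\Phi^{-1}$ and $II''=-1$. For $u,v\in D$ and $y=u-v$, Taylor's formula for $I^2$ gives

$$
I(u)^2+y^2=I(v)^2+2I(v)I'(v)y+2y^2\int_0^1(1-t)\,I'(v+ty)^2\,dt .
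$$

On $D$ the function $(I')^2$ has Lipschitz constant $2M/\phi(M)$. Hence $|y|\le\delta$ implies $(I(v)+I'(v)y)^2\le I(u)^2+Ky^2$. If $u$ is random and $v$ is constant, concavity now yields

$$
I(\mathbb Eu)\le I(v)+I'(v)(\mathbb Eu-v)\le\mathbb E\sqrt{I(u)^2+K(u-v)^2}. \tag{4}
$$

Next let $u=u(X)$ and $v_i=v_i(X_{-i})$ take values in $D$, with $|u-v_i|\le\delta$. Let $\mathbb E_j$ denote conditioning on $X_1,\dots,X_j$, and set

$$
Y_j=\Big(I(\mathbb E_ju)^2+K\sum_{i\le j}\big(\mathbb E_j(u-v_i)\big)^2\Big)^{1/2}.
$$

By independence, $\mathbb E_jv_j=\mathbb E_{j-1}v_j$. Apply (4) conditionally to $\mathbb E_ju$ and $\mathbb E_jv_j$, and then use convexity of the Euclidean norm. This gives $Y_{j-1}\le\mathbb E_{j-1}Y_j$. Therefore

$$
I(\mathbb Eu)\le\mathbb EY_k\le\mathbb EI(u)+\sqrt K\,\mathbb E\Big(\sum_i(u-v_i)^2\Big)^{1/2}. \tag{5}
$$

Let $G$ be zero below $c-w$, one above $c+w$, and linear in between. With $\beta=2\Phi(M)-1$, take

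$$
u=\Phi(-M)+\beta G(S),\qquad v_i=\Phi(-M)+\beta G(S-X_i+m_i).
$$

Then $|u-v_i|\le\beta\delta|X_i-m_i|\mathbb 1_{\mathcal B}$.

Put $J(p)=I(\Phi(-M)+\beta p)-\phi(M)$. This function vanishes at $0$ and $1$ and is symmetric about $1/2$, where it has its maximum $J_*=\phi(0)-\phi(M)$. Since $-J''$ increases with the distance from $1/2$, the ratio $(J_*-J(1/2+y))/y^2$ increases in $|y|$. Comparison with $|y|=1/2$ gives $J(p)\ge4J_*p(1-p)$.

Subtract $\phi(M)$ from both sides of (5), and write $\bar G=\mathbb EG(S)$. We obtain

$$
4J_*\bar G(1-\bar G)\le J_*P(\mathcal B)+\beta\delta\sqrt K\,\mathbb E(\hat\sigma\mathbb 1_{\mathcal B}).
$$

Finally, $|\mathbb Ef_c-\bar G|\le P(\mathcal B)/2$, and $p(1-p)$ is 1-Lipschitz. Divide by $4J_*$ and minimize over $M$. ∎

### Long-Test Asymptotics

We use the nonuniform Berry–Esseen inequality of Bikelis (1966). For independent centred $Y_i$ with total variance $\sigma^2$,

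$$
\Big|\mathbb P\Big(\sum_iY_i\le\sigma z\Big)-\Phi(z)\Big|\le\frac{C\sum_i\mathbb E|Y_i|^3}{\sigma^3(1+|z|)^3}.
$$

For centred item scores, $\sum_i\mathbb E|Y_i|^3\le\sigma^2$. We also use Hoeffding's inequality, by which each tail of $S-T$ beyond $t$ has conditional probability at most $e^{-2t^2/k}$.

*Proof of Theorem 2.* **The two limits.** Let $\mathcal G=\{|T-c|\le bk\}$. Outside $\mathcal G$ we have $|Z|\ge2b\sqrt k$, and both $\operatorname{var}(f_c\mid\theta)$ and $\mathbb P(\mathcal B\mid\theta)$ are at most $Ce^{-k/C}$. These contributions are negligible.

On $\mathcal G$ we have $bk\le\sigma^2\le k/4$. By (A2), $\mathbb P(\mathcal G,\ j\le|Z|<j+1)\le Ca_k$ for all $j$. Consequently $a_k^{-1}\mathbb E[\psi(Z);\mathcal G]\to\int\psi\,d\nu$ for every continuous $\psi$ that is $O((1+|z|)^{-3})$. Bikelis' inequality gives, uniformly on $\mathcal G$,

$$
\operatorname{var}(f_c\mid\theta)=\Phi(Z)\Phi(-Z)+\frac{o(1)}{(1+|Z|)^{3}},\qquad \frac{\sigma}{2w}\mathbb P(\mathcal B\mid\theta)=\phi(Z)+\frac{o(1)}{(1+|Z|)^{3}}.
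$$

The first relation proves the limit of $V_\theta(f_c)/a_k$. The second shows that

$$
\frac{\mathbb E(\sigma\mathbb 1_{\mathcal B})}{2wa_k}\to\int\phi\,d\nu,\qquad \mathbb P(\mathcal B)\le \frac{Ca_kw}{\sqrt k}=o(a_k).
$$

It remains to replace $\sigma$ by $\hat\sigma$. Put $\tilde\sigma^2=\sum_i(X_i-p_i)^2$. Given $\theta$, its mean is $\sigma^2$ and its variance is at most $\sigma^2$, so $\mathbb E(\tilde\sigma-\sigma)^2\le1$. The triangle inequality gives $\mathbb E(\hat\sigma-\tilde\sigma)^2\le\Delta$. By Cauchy–Schwarz,

$$
\frac{\mathbb E(|\hat\sigma-\sigma|\mathbb 1_{\mathcal B})}{wa_k}\le C\Big(\frac{1+\Delta}{a_kw\sqrt k}\Big)^{1/2}\to0.
$$

Since $\gamma_w\to\sqrt{\pi/8}$ and $\sqrt{\pi/8}\,\phi(z)=e^{-z^2/2}/4$, the limit of $U/a_k$ follows.

**Optimality.** If $\nu$ is concentrated at zero, the two limits coincide, and $V_\theta\le\overline V\le U$ finishes the proof. Assume that it is not.

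Under (A4), $T=A'$ and $\sigma^2=A''$, and these are defined for all real $\theta$. Since the items lie in $[0,1]$, we have $|A'''|\le A''$. That is, $\sigma^2$ is a 1-Lipschitz function of $T$. It tends to zero at both ends of the range of $T$.

As $\nu\ne0$, for large $k$ some $\theta$ has $|T-c|\le C\sqrt k$ and $\sigma^2\ge bk$. Hence $c$ lies in the range of $T$. Shift the parameter and change $P_0$ accordingly, so that $T(0)=c$ and $A(0)=0$. Then $\sigma_0^2=A''(0)\ge bk-C\sqrt k$.

When $Z$ is bounded, $A''=\sigma_0^2(1+o(1))$ between $0$ and $\theta$. Thus, uniformly for bounded $Z$,

$$
\sigma_0\theta=Z(1+o(1)),\qquad \omega(\theta):=e^{c\theta-A(\theta)}=e^{-Z^2/2}+o(1).
$$

Let $\chi=\chi(\theta)\in[0,1]$ satisfy $\mathbb E(\chi\omega\theta)=0$. From $e^t\ge1+t$ we get, for every response pattern $x$,

$$
\frac{d\mu}{dP_0}(x)\ge\mathbb E\big(\chi\omega\, e^{\theta(S(x)-c)}\big)\ge\mathbb E(\chi\omega). \tag{6}
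$$

To construct $\chi$, start from $\chi_0(Z)$, where $\chi_0$ is continuous, compactly supported and $[0,1]$-valued. The quantities $a_k^{-1}\sigma_0\mathbb E(\chi_0\omega\theta^\pm)$ converge to $\int\chi_0z^\pm e^{-z^2/2}d\nu$. As $\chi_0\uparrow1$, these two integrals approach the same positive number. Multiply $\chi_0(Z)$ on one of the half-lines $\theta>0$, $\theta<0$ by a constant at most one, so as to balance the two expectations exactly. This constant tends to one when first $k\to\infty$ and then $\chi_0\uparrow1$. Hence $\mathbb E(\chi\omega)/a_k$ can be made arbitrarily close to $\int e^{-z^2/2}d\nu$.

By (3) and (6), $\overline V(f_c)\ge\mathbb E(\chi\omega)\operatorname{var}_{P_0}f_c$. The central limit theorem gives $\operatorname{var}_{P_0}f_c\to1/4$. Together with Theorem 1, this proves the claim. ∎

*Proof of Corollary 1.* For any product measure $P$ and $c<c'$, Hoeffding's inequality gives

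$$
0\le\operatorname{cov}_P(f_c,f_{c'})=P(S<c)P(S\ge c')\le e^{-(c'-c)^2/(2k)}.
$$

So under every representation the error variance of $f$ is the sum of the error variances of the $v_jf_{c_j}$, up to an exponentially small term. Apply Theorems 1 and 2 at each cut score, using

$$
\int\Phi(z)\Phi(-z)\,dz=\frac1{\sqrt\pi},\qquad \frac14\int e^{-z^2/2}dz=\sqrt{\frac\pi8}.
$$

Under (A4), the weights $\chi$ in (6) for different cut scores have disjoint supports when $k$ is large. The corresponding product measures can therefore be removed from $\mu$ simultaneously, and (3) gives equality. ∎

*Proof of Corollary 2.* Condition (A1) follows from $|\sigma^2-\sigma_0^2|\le|T-c|$. Also $Z$ converges in law to $\nu=\mathcal N(0,v)$, so (A2) holds with $a_k=1$. Since $0\le p_i'\le1/4$, the constants $m_i=p_i(0)$ give $\Delta\le k\mathbb E\theta^2/16=O(1)$.

By dominated convergence, $\operatorname{var}T/\sigma_0^2\to v$ and $\mathbb E\sigma^2/\sigma_0^2\to1$. Moreover $\sum_i\operatorname{var}X_i=\mathbb E\sigma^2+O(1)$. Hence alpha tends to $v/(1+v)$. Finally, $\operatorname{var}f_c\to1/4$, and

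$$
\int e^{-z^2/2}d\nu=\sqrt{1-\alpha},\qquad 4\int\Phi(z)\Phi(-z)\,d\nu=1-\frac2\pi\arcsin\alpha,
$$

the latter by the bivariate normal orthant formula. Apply Theorem 2. ∎

*Verification of (A3).* Let the items have finitely many categories, and take $m_i=\mathbb E(X_i\mid X_{-i})$. Write $\operatorname{MI}$ for mutual information. Pinsker's inequality, local independence and the chain rule give

$$
2\Delta\le\sum_i\operatorname{MI}(X_i;\theta\mid X_{-i})\le\sum_i\operatorname{MI}(X_i;\theta\mid X_1,\dots,X_{i-1})=\operatorname{MI}(X;\theta).
$$

Suppose that $\theta\in\mathbb R^d$ has a fixed law with finite variance. Suppose also that each item's Kullback–Leibler divergence between $\theta$ and $\theta'$ is at most $C|\theta-\theta'|^2$, as in graded response and partial credit models with bounded loadings. Round $\theta$ to a grid of mesh $k^{-1/2}$. The rounded variable has entropy $O(\log k)$, and the remaining information is at most the total divergence between $\theta$ and its rounding, which is $O(1)$. Thus $\Delta=O(\log k)$.

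### Binary Items and the Two-Sample Test

*Proof of Theorem 3.* (a) Let $P$ be a product measure with $\operatorname{var}_Pf_c>0$. By Newton's inequalities, $P(S=s)/\binom ks$ is log-concave in $s$ and has no internal zeros. In particular it is positive at $c-1$ and $c$. Hence there are $\lambda>0$ and $p\in(0,1)$ with $P(S=s)\le\lambda Q_p(S=s)$ for all $s$, with equality at $c-1$ and $c$. The function $xy/(x+y)$ increases in both arguments, so

$$
P(S\ge c)P(S<c)\le\lambda\, Q_p(S\ge c)Q_p(S<c)=R(p)\,P(S\in\{c-1,c\}).
$$

Now average over any representation.

(b) The probability of a pattern with sum $s$ is $\mathbb E\,p^s(1-p)^{k-s}$, which is log-convex in $s$ (compare Cressie & Holland, 1983). Therefore $\mu\ge\lambda Q_{p_*}$ for some $\lambda>0$, with equality on the patterns with sum $c-1$ or $c$. Apply (3).

(c) Put $q=1-p$ and $F(p)=Q_p(S\ge c)$. For $k=2c-1$,

$$
Q_p(S\in\{c-1,c\})=\binom kc(pq)^{c-1}=\frac{F'(p)}c.
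$$

By symmetry it suffices to show that $D(p)=(4pq)^{c-1}-4F(1-F)$ is nonnegative on $[1/2,1]$. This is clear for $c=1$. For $c\ge2$ we have $D(1/2)=D(1)=0$ and, with a constant $a>0$,

$$
D'(p)=(4pq)^{c-1}\Big[(c-1)\Big(\frac1p-\frac1q\Big)+a(2F-1)\Big].
$$

The bracket is concave on $[1/2,1)$ and vanishes at $1/2$. It cannot pass from negative to positive values, so $D\ge0$. ∎

*Proof of Proposition 1.* The Bernoulli variables are independent, with success probabilities $U_j/H$. If $U_1=U_2$ they are identically distributed, which gives exactness. In the regular case, Theorem 2 gives $U_j/V_j\to\pi/\sqrt8$, and $U_j/H$ is of order $w/k$. Under the stated alternatives, the difference of the sample proportions has a positive mean of order $w/k$. Its sampling variance and its expected permutation variance are both $O(w/(k\min_jn_j))=o(w^2/k^2)$. Chebyshev's inequality gives consistency. ∎

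### Derivations for Other Scores

*Proof of Theorem 4.* The Efron–Stein inequality (Efron & Stein, 1981; Steele, 1986) states that $\operatorname{var}g\le\sum_i\mathbb E\operatorname{var}(g\mid X_{-i})$ for independent items. Applying it given any representation $\theta^*$ yields

$$
V_{\theta^*}(g)\le\sum_i\mathbb E\operatorname{var}(g\mid X_{-i},\theta^*)\le\mathcal E(g).
$$

The functional $V_{\theta^*}^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Writing $f=(f-g)+g$ gives $\overline V(f)\le W(f)$.

Now take $\tau=\mathbb E(f\mid\theta)$ and $g=\mathbb E(\tau\mid X)$. By orthogonality,

$$
V_\theta(f)=\mathbb E(f-\tau)^2=\|f-g\|^2+\mathbb E\operatorname{var}(\tau\mid X). \tag{7}
$$

Insert this $g$ in (2), use the definition of $\eta$, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.* Rescale the items so that $\Psi=\mathbf I$, and let $\lambda_i'$ be the rows of $\Lambda$. Put $G=(\mathbf I+\Lambda'\Lambda)^{-1}$ and $R=\mathbf I-G$. Then $R=\operatorname{cov}\mathbb E(\theta\mid X)$, its largest eigenvalue is $\rho$, and $h=\max_i\lambda_i'G\lambda_i$.

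**Upper bound.** Let $R_i=\operatorname{cov}\mathbb E(\theta\mid X_{-i})$. The Sherman–Morrison formula gives

$$
R-R_i=\frac{G\lambda_i\lambda_i'G}{1-\lambda_i'G\lambda_i},\qquad\text{so}\qquad \sum_i(R-R_i)\preceq\frac{R(\mathbf I-R)}{1-h}.
$$

Expand $\tau(\theta)$ in Hermite polynomials, with symmetric coefficient tensors $t_j$ normalized so that $\mathbb E\tau^2=\sum_j|t_j|^2$. Two conditionally independent posterior draws of $\theta$ are jointly normal with cross-covariance $R$. Therefore

$$
\|\mathbb E(\tau\mid X)\|^2=\sum_j\langle t_j,R^{\otimes j}t_j\rangle,
$$

and the same formula holds for $X_{-i}$ with $R_i$. Telescoping, and using $0\preceq R_i\preceq R\preceq\rho\mathbf I$, we find

$$
\begin{aligned}
\sum_i\big(R^{\otimes j}-R_i^{\otimes j}\big)&\preceq\frac1{1-h}\sum_{l=1}^jR^{\otimes(l-1)}\otimes R(\mathbf I-R)\otimes R^{\otimes(j-l)}\\
&\preceq\frac\rho{1-h}\sum_{l=1}^jR^{\otimes(l-1)}\otimes(\mathbf I-R)\otimes\mathbf I^{\otimes(j-l)}=\frac{\rho}{1-h}\big(\mathbf I-R^{\otimes j}\big).
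\end{aligned}
$$

Thus $\eta\le\rho/(1-h)$, and Theorem 4 applies.

**Lower bound.** We may assume $\rho>0$. Let $e$ be a leading eigenvector of $\Lambda'\Lambda$. Let $g$ be the multiple of $e'\Lambda'X$ with variance one, and put $\tau=\mathbb E(g\mid\theta)$. Then

$$
\mathbb E(\tau\mid X)=\rho g,\qquad \mathbb E(g-\tau)^2=1-\rho,\qquad \mathbb E(\tau-\rho g)^2=\rho(1-\rho).
$$

We construct a second representation in which $\tau$ can be read off from the fine digits of $X$.

*Step 1: cells.* Divide $[-L,L)$ into $n$ equal intervals $J_1,\dots,J_n$. This divides the cube $\mathcal K=[-L,L)^k$ into cells $\mathcal K_a$, indexed by $a\in\mathcal A=\{1,\dots,n\}^k$. Let $\tilde\mu$ be the measure on $\mathcal K$ that spreads each mass $\mu(\mathcal K_a)$ uniformly over its cell. The density of $\mu$ is positive and continuous. Hence, for fixed $L$, there are $\epsilon_n\to0$ with

$$
(1-\epsilon_n)\tilde\mu\le\mu|_{\mathcal K}\le(1+\epsilon_n)\tilde\mu. \tag{8}
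$$

*Step 2: the decoding function.* Give the torus $\mathbb T=(\mathbb R/\mathbb Z)^{\mathcal A}$ its uniform law. By the isomorphism theorem for nonatomic Borel probability measures (Kechris, 1995, Theorem 17.41), there are Borel bijections $\iota_b:\mathbb T\to J_b$ that carry this law to the uniform law on $J_b$. Let $F_a$ be the distribution function of $\tau$ given $X\in\mathcal K_a$; it is continuous and strictly increasing. For $x\in\mathcal K_a$ put $u_i=\iota_{a_i}^{-1}(x_i)$ and

$$
t(x)=F_a^{-1}\Big(\sum_iu_i(a)\bmod1\Big).
$$

Set $t=0$ outside $\mathcal K$ and where the sum vanishes.

*Step 3: the representation.* Given $\theta$, draw elements $u_{i,b}\in\mathbb T$, for $i\le k$ and $b\le n$, uniformly subject to

$$
\sum_iu_{i,a_i}(a)=F_a(\tau)\pmod 1\qquad\text{for all }a\in\mathcal A. \tag{9}
$$

The constraints for different $a$ concern different coordinates of the torus. Let $P^*$ be the product measure whose $i$th factor puts mass $\mathbb P(X_i\in J_b\mid\theta)$ at $\iota_b(u_{i,b})$, for each $b$. It has exactly one atom $x^a$ in each cell, of mass $P_\theta(\mathcal K_a)$. By (9), $t=\tau$ at every atom.

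We claim that $\mathbb EP^*=\tilde\mu$. Fix $a$. For $a'\ne a$, the constraint indexed by $a'$ contains a variable $u_{i,a_i'}(a')$ with $a_i'\ne a_i$. It therefore leaves $(u_{i,a_i}(a'))_{i\le k}$ uniform, whatever $\theta$ is. The remaining coordinates $(u_{i,a_i}(a))_{i\le k}$ are uniform subject to having sum $F_a(\tau)$. When $\theta$ is weighted by $P_\theta(\mathcal K_a)$, this sum is itself uniform. So under this weighting $x^a$ is uniform on $\mathcal K_a$, which proves the claim.

*Step 4: the score.* Put $f=(1+\rho)g-t$, and let $\bar P^*=P^*/P_\theta(\mathcal K)$. Since $t$ is constant under $\bar P^*$, (3) and (8) give

$$
\overline V(f)\ge(1-\epsilon_n)(1+\rho)^2\,\mathbb E\big[P_\theta(\mathcal K)\operatorname{var}_{\bar P^*}g\big].
$$

On each cell, $g$ varies by $O(1/n)$. So as $n\to\infty$ the expectation tends to $\mathbb E[P_\theta(\mathcal K)\operatorname{var}(g\mid\theta,X\in\mathcal K)]$. By Fatou's lemma, the lower limit of this as $L\to\infty$ is at least $1-\rho$.

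Under the true representation, orthogonality gives

$$
V_\theta(f)\le\mathbb E(f-\tau)^2=\mathbb E(g-t)^2+\rho(1-\rho).
$$

By (8) and the claim,

$$
\mathbb E(g-t)^2\le(1+\epsilon_n)\,\mathbb E\!\int(g-\tau)^2dP^*+\mathbb E[g^2;X\notin\mathcal K].
$$

In the same iterated limit the right side tends to $1-\rho$. Altogether $\overline V(f)\ge(1+\rho)^2(1-\rho)-o(1)$ and $V_\theta(f)\le(1+\rho)(1-\rho)+o(1)$. The ratio is at least $1+\rho-o(1)$. ∎

*Proof of Theorem 6.* We use the Brascamp–Lieb inequality (1976): if a density $e^{-\varphi}$ on a convex body satisfies $\nabla^2\varphi\succeq H\succ0$, then $\operatorname{var}r\le\mathbb E(\nabla r'H^{-1}\nabla r)$. It applies to the posterior of $\theta$ with $H=-\sum_i\nabla^2\ell_i$. In particular, the posterior covariance has trace at most $d/(bk)$.

Let $\tau$ and $g$ be as in (7), so that $|\tau|\le1$. The posterior given $X_{-i}$ has density $r_i=e^{-\ell_i}/\mathbb E(e^{-\ell_i}\mid X)$ with respect to the posterior given $X$. Hence $\mathbb E(\tau\mid X_{-i})-g=\operatorname{cov}(\tau,r_i\mid X)$. By Cauchy–Schwarz,

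$$
\mathcal E(g)\le\mathbb E\big[\Gamma(X)\operatorname{var}(\tau\mid X)\big],\qquad \Gamma(X)=\sup_{|v|=1}\operatorname{var}\Big(\sum_iv_ir_i\,\Big|\,X\Big).
$$

Put $s_i=\nabla\ell_i$ and $N=\|\sum_is_is_i'-H\|_{\mathrm{op}}/(bk)$; note that $N\le C$. Since $\nabla r_i=-r_is_i$, the Brascamp–Lieb inequality gives

$$
\Gamma(X)\le\mathbb E\big[(1+N)\max_ir_i^2\,\big|\,X\big].
$$

By Jensen's inequality, $r_i(\theta)\le\exp\big(L\int|\theta-\vartheta|\,\mathbb P(d\vartheta\mid X)\big)$. Because $\Theta$ is bounded and the posterior variance is $O(1/k)$, this yields $\max_ir_i\le C$ and $\mathbb E(\max_ir_i^2\mid X)\le1+C/\sqrt k$. Thus, for any $\epsilon'>0$,

$$
\Gamma(X)\le1+C/\sqrt k+C\epsilon'+C\,\mathbb P(N>\epsilon'\mid X).
$$

Given $\theta$, the matrices $s_is_i'+\nabla^2\ell_i$ are independent and bounded, and they are centred by the information identity. Hoeffding's inequality, applied entrywise, shows that $\mathbb P(N>\epsilon')$ is exponentially small in $k$. For small $\epsilon'$ and large $k$ we conclude that

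$$
\mathcal E(g)\le(1+\epsilon/2)\,\mathbb E\operatorname{var}(\tau\mid X)+Ce^{-k/C}.
$$

Now use $W(f)\le2\|f-g\|^2+2\mathcal E(g)$ and (7). Small values of $k$ are covered by $W(f)\le1$ after enlarging $C$. ∎
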